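# A Short Proof for Approximate and Exact Merging of Knapsack Constraints with Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vitor and Easton merge a knapsack constraint with a minimal cover inequality and give two formulas for the merging coefficient, one approximate and one exact. They prove separately that some positive coefficient is valid, that the approximate coefficient is valid, and that the exact coefficient is the largest valid one. This paper obtains all three theorems from one exchange argument. The proof covers every set of merging indices that admits a positive valid coefficient. Two further properties of the approximate inequality are also proved. If at most one cover index is merged, its coefficient has a closed form. If two or more are merged, the inequality is implied by the linear relaxation.

**Keywords:** integer programming; cover inequalities; knapsack constraints; lifting; inequality merging

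**AMS Subject Classification:** 90C10; 90C27; 90C57

## 1. Introduction

A knapsack constraint limits the total weight of a selection of items. Formally, let $N=\{1,\dots,n\}$ and
$$P_{KP}=\{x\in\{0,1\}^n: a^Tx\le b\},$$
where $0\le a_j\le b$ for all $j\in N$. Write $a(S)=\sum_{j\in S}a_j$, identify each $S\subseteq N$ with its incidence vector, and call $S$ *feasible* if $a(S)\le b$. A linear inequality is *valid* if every feasible set satisfies it, or equivalently if it holds on the convex hull $P_{KP}^{ch}$.

An infeasible set $C$ is a *cover*, and it is *minimal* if its proper subsets are feasible. Each cover gives the valid inequality $\sum_{j\in C}x_j\le |C|-1$. Lifting strengthens this inequality by bringing in other variables [1, 2]. Its variants include sequence independent lifting [3, 4], lifting a set of variables with a common coefficient [5], lifting a continuous variable [6], and inequality merging [7].

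Vitor and Easton [8], following preliminary work in [9, 10], take a minimal cover $C$ and a set of merging indices $M\subseteq N$. They study the *merged knapsack cover inequality*
$$MKC_\lambda:\qquad \sum_{j\in C\setminus M}x_j+\lambda\sum_{j\in M}a_jx_j\le |C|-1 .$$
Their approximate algorithm (AMKCA) selects $M$ and a coefficient $\alpha$. Their exact algorithm (EMKCA) computes a coefficient $\alpha^*$ for integer data and a suitable $M$. Theorems 2.1–2.3 of [8] state the following.

1. For the set $M$ selected by AMKCA, $MKC_\lambda$ is valid for some $\lambda>0$.
2. For that set, $MKC_\lambda$ is valid for every $\lambda\le\alpha$.
3. For a suitable $M$, $MKC_\lambda$ is valid if, and only if, $\lambda\le\alpha^*$.

In [8], the first statement is proved in three cases, and the second by contradiction with another case analysis. The third is proved in two directions. It relies on the earlier analysis for points that use $|C|-1$ items of $C\setminus M$.

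This paper proves the third statement directly, as one chain of equivalences. The other two then reduce to the termwise comparison $\alpha^*\ge\alpha\ge 1/b$, and their case analyses are no longer needed.

The ingredients are not new. The coefficient formulas, the bound by the lightest cover items, and the point attaining equality appear in [8]. Passing to the lightest cover items is the classical step behind Balas's lifting function [1] (see also [4, Section 1.1]). Testing a lifted inequality on subsets of the lifted items underlies the work of Balas and Zemel [2], and a similar reduction to two aggregate quantities is used in [5]. The simplification consists in using this reduction once, as an equivalence, before making any estimate. No result of these papers is assumed.

Section 2 states the algorithms and proves the three theorems. Section 3 gives two additional properties, which the main proof does not use. Section 4 concludes.

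## 2. A Single Proof for Approximate and Exact Merging

### 2.1. *Approximate and Exact Merging Coefficients*

As in [8], the cover $C$ is minimal throughout. Put
$$k=|C|-1\ge1,\qquad D=C\setminus M,\qquad p=\min\{|D|,\,k-1\}.$$
Order $D$ by nondecreasing weight. For $0\le q\le |D|$, let $L_q$ consist of its first $q$ items, and let
$$\theta_q=b-a(L_q)$$
be the capacity they leave. By minimality, every item of $C$ has positive weight and any $k$ of them fit together. Thus
$$\theta_q\ge a_j>0\qquad\text{for } q\le p \text{ and } j\in C\setminus L_q. \tag{1}$$
For $0\le q\le p$, let $z_q=\max\{a(T):T\subseteq M,\ a(T)\le\theta_q\}$. The two coefficients of [8] are
$$\alpha=\min_{0\le q\le p}\frac{k-q}{\theta_q},\qquad\qquad \alpha^*=\min_{0\le q\le p}\frac{k-q}{z_q}, \tag{2}$$
where a term with $z_q=0$ is $+\infty$. If $M$ contains an item of positive weight, then $z_0>0$ and $\alpha^*$ is finite.

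Call $M$ *admissible* if $|D|<k$, or if every $j\in M$ of positive weight has $a_j>\theta_k$. This condition excludes no set that admits a positive valid coefficient. Indeed, if it fails for an item $j$, then $L_k\cup\{j\}$ is feasible and violates $MKC_\lambda$ for every $\lambda>0$.

In this notation, the algorithms of [8] are as follows. Example 2.2 explains a subscript correction to their printed pseudocode.

> **Algorithm 1 (AMKCA).** Input: $a$, $b$, $C$ and $M'\subseteq C$.
>
> (A) Sort $D=C\setminus M'$ and compute the values $\theta_q$.
>
> (B) Let $M=\{j\in N\setminus D:a_j>\theta\}$, where $\theta=\theta_k$ if $|D|\ge k$, and $\theta=0$ otherwise.
>
> (C) Return $M$ and $\alpha$.

The separate thresholds given in [8] for $|M'|=0$ and $|M'|=1$ both equal $\theta_k$. Every item of $M'$ passes the test in (B): for $|M'|=1$ because $C$ is a cover, and for $|M'|\ge2$ because its weight is positive. Hence $D=C\setminus M$, as the notation requires, and $M$ is admissible by construction. The running time is $O(n\log n)$.

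> **Algorithm 2 (EMKCA).** Input: integer $a$ and $b$, $C$, and an admissible $M$.
>
> (A) Sort $D=C\setminus M$ and compute the values $\theta_q$.
>
> (B) Start with $\Sigma=\{0\}$. For each $j\in M$, replace $\Sigma$ by $\big(\Sigma\cup(\Sigma+a_j)\big)\cap[0,b]$.
>
> (C) For $0\le q\le p$, take $z_q=\max(\Sigma\cap[0,\theta_q])$. Return $\alpha^*$.

A subset either omits or contains the current item, so (B) produces exactly the subset weights of $M$ that are at most $b$. Therefore (C) finds the values $z_q$ defined above. With $\Sigma$ stored as a binary array, the running time is $O(nb+n\log n)$. Integrality is needed only for this array, and the following theorem holds for real data.

### 2.2. *Validity and Exactness*

**Theorem 2.1.** *Let $C$ be a minimal cover, let $M$ be admissible, and define $\alpha$ and $\alpha^*$ by (2). For every $\lambda\in\mathbb R$, the inequality $MKC_\lambda$ is valid for $P_{KP}^{ch}$ if, and only if, $\lambda\le\alpha^*$. Moreover, $\alpha^*\ge\alpha\ge 1/b>0$.*

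*Proof.* Given a feasible set $S$, put $q=|S\cap D|$ and $T=S\cap M$. Exchanging $S$ for $L_q\cup T$ does not increase the weight, and it preserves the left-hand side $q+\lambda a(T)$. Hence $MKC_\lambda$ is valid if, and only if, it holds on the feasible sets of the form $L_q\cup T$, that is,
$$\lambda\,a(T)\le k-q\qquad\text{whenever } 0\le q\le|D|,\quad T\subseteq M,\quad a(T)\le\theta_q. \tag{3}$$
All pairs $(q,T)$ in (3) have $q\le k$ because $C$ is infeasible, so those with $a(T)=0$ impose nothing. The others have $q\le p$ by admissibility, and they impose $\lambda\le (k-q)/a(T)$. By (2), the least of these bounds is $\alpha^*$.

Finally, $z_q\le\theta_q\le b$ and $k-q\ge1$ for $q\le p$, so $\alpha^*\ge\alpha\ge1/b$. $\square$

The equivalence is Theorem 2.3 of [8]. Since AMKCA returns an admissible set, $\alpha\le\alpha^*$ gives Theorem 2.2 of [8], and $1/b\le\alpha^*$ gives Theorem 2.1 of [8]. When $\alpha^*$ is finite, a pair attaining the least bound gives a feasible set $L_q\cup T$ that meets $MKC_{\alpha^*}$ at equality.

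**Example 2.1.** The instance used in [8] has
$$a=(30,25,20,15,12,11,11,10,10,5,1),\qquad b=44,$$
with $C=\{5,\dots,9\}$ and $M'=\emptyset$. Here $k=4$ and $(\theta_0,\dots,\theta_4)=(44,34,24,13,2)$. Thus $M=\{1,2,3,4,10\}$ and $(z_0,\dots,z_3)=(40,30,20,5)$. Formula (2) gives $\alpha=1/13$ and $\alpha^*=1/10$, in agreement with [8].

If item 10 is deleted from the instance, then $z_3=0$. Minimality of $C$ therefore does not force $z_q>0$, although this is asserted in [8]. This is the reason for the convention following (2).

**Example 2.2.** The formulas (2) are those in the text of [8]. The pseudocode there subtracts entries of the sorted list of $C$ where entries of the sorted list of $C\setminus M$ are intended. The two lists agree when $M'=\emptyset$, but the correction is necessary in general.

Consider $7x_1+6x_2+3x_3+2x_4\le9$ with $C=\{2,3,4\}$, $M'=\{2\}$ and $M=\{1,2\}$. Read literally, both printed loops subtract $3$ instead of $2$ and return $1/6$. The feasible set $\{1,4\}$ violates $MKC_{1/6}$, since $1+7/6>2$. Formula (2) gives the valid coefficient $\alpha=\alpha^*=1/7$.

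## 3. Further Properties of Approximate Merged Inequalities

The approximate inequality behaves in two different ways, depending on how many cover indices are merged.

**Theorem 3.1.** *Let $C$ be a minimal cover, let $M\subseteq N$, and define $\alpha$ by (2).*

*(i) If $|C\cap M|\le1$, then $\alpha=1/\theta_{k-1}$.*

*(ii) If $|C\cap M|\ge2$, then every $x\in[0,1]^n$ with $a^Tx\le b$ satisfies $MKC_\alpha$.*

*Proof.* (i) Here $|D|\ge k$ and $p=k-1$. By (1), the $k$th item of $D$ weighs at most $\theta_{k-1}$, and hence so does each item of $L_{k-1}$. For $q\le k-1$, this gives
$$\theta_q=\theta_{k-1}+a(L_{k-1}\setminus L_q)\le (k-q)\,\theta_{k-1}.$$
Thus the minimum defining $\alpha$ is attained at $q=k-1$.

(ii) Here $p=|D|$. The items $j\in D$ with $\alpha a_j<1$ form a set $L_q$ with $q\le p$. Consequently,
$$\begin{aligned}
\sum_{j\in D}x_j+\alpha\sum_{j\in M}a_jx_j
&\le \alpha\,a^Tx+\sum_{j\in D}(1-\alpha a_j)x_j\\
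&\le \alpha b+\sum_{j\in L_q}(1-\alpha a_j)\;=\;q+\alpha\theta_q\;\le\;k. \qquad\square
\end{aligned}$$

Part (i) removes the minimization from AMKCA when $|M'|\le1$. In Example 2.1, it gives $\alpha=1/\theta_3=1/13$ at once. Part (ii) shows that AMKCA never produces a cutting plane when $|M'|\ge2$. A redundant row can still change a solver's behaviour, but the gains reported in [8] for AMKCA with $|M'|=2$ cannot come from that row cutting off points of the linear relaxation.

## 4. Conclusions and Future Research

For a minimal cover and an admissible merging set, one exchange turns the validity of a merged knapsack cover inequality into a list of upper bounds on its coefficient. The exact coefficient is the least of these bounds. The approximate coefficient replaces each attainable weight by the available capacity, so it can only be smaller. This proves the three theorems of [8] together.

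A natural question for future research is which covers and merging sets make $MKC_{\alpha^*}$ facet defining. The pairs that are tight in (3) provide a starting point.
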